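\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[numbers,square,comma,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}

\begin{document}
\title{Ultrametric $1$-median selection via a rank inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang showed that a $(1+\epsilon)$-approximate $1$-median of an ultrametric
space can be found in $O((\log^2(1/\epsilon))/\epsilon^3)$ time with
probability greater than $1-\epsilon$. We give a short, self-contained proof.
It consists of one deterministic inequality and the estimate of one
expectation, and it invokes no concentration inequality.
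\end{abstract}

\section{Introduction}

An ultrametric on a set $M$ is a metric $d$ such that
$$
d(x,z)\le\max\{d(x,y),\,d(y,z)\}
$$
for all $x$, $y$, $z\in M$. The cost of a point in an $n$-point metric space is
its average distance to the $n$ points. A $1$-median is a point of least cost,
and an $\alpha$-approximate $1$-median costs at most $\alpha$ times as much.
Finding such points by querying distances is the problem
{\sc metric $1$-median}, or {\sc ultrametric $1$-median} when $d$ is an
ultrametric.

For general metrics, Indyk~\cite{Ind99,Ind00} finds a
$(1+\epsilon)$-approximate $1$-median by a Monte Carlo algorithm in
$O(n/\epsilon^2)$ time. If the time must not depend on $n$, then the ratio
$2+\epsilon$ is attainable but $2-\epsilon$ is not~\cite[Secs.~6--7]{Cha12}.
Chang proved that ultrametrics escape this barrier:

\begin{theorem}[{\cite[Theorem~7]{Cha20}}]\label{main}
For every $\epsilon>0$, there is a Monte Carlo algorithm for
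{\sc ultrametric $1$-median} that runs in $O((\log^2(1/\epsilon))/\epsilon^3)$
time and returns a $(1+\epsilon)$-approximate $1$-median with probability
greater than $1-\epsilon$.
\end{theorem}

Chang's algorithm draws some candidates and an independent sample, and returns
the candidate with the least total distance to the sample. Its analysis has two
halves. The first orders the space by distance from a $1$-median, shows that
the first $\lceil\epsilon n\rceil$ points are nearly optimal, and shows that
some candidate is likely to be among them. The second shows that the output is
likely to be almost as good as the best candidate. It rests on Indyk's tail
bound for comparing two points on a sample~\cite[Sec.~6.1]{Ind00}. More
recently, Carmel, Krauthgamer and Petruschka~\cite{CKP26} proved that, with
constant probability, a small sample approximately preserves all such
comparisons at once in Euclidean spaces, hence in ultrametric spaces. Their
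result concerns the second half, and uses Dvoretzky's theorem and iterated
subsampling.

This paper proves Theorem~\ref{main} without establishing either half. We draw
the candidates {\em from the sample itself}. A point can then win only if the
candidates miss every sample point with a smaller total distance to the sample.
Lemma~\ref{rank} bounds the number of these points from below by a sum of
independent terms. So the probability of missing them all is at most a product
of independent factors, and it remains to take an expectation. We never have to
show that a good candidate exists, prove or quote a tail bound, or combine two
approximation ratios and two failure probabilities.

Three ingredients are borrowed. The observation that $d(a,v)\le d(z,v)$
whenever $d(z,a)\le d(z,v)$ also drives~\cite[Lemma~3]{Cha20}. The two uses of
the triangle inequality in Lemma~\ref{survive} are the usual ones behind
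Indyk-type bounds; see, e.g., \cite[proof of Theorem~4]{CMP24}. Finally,
estimating an exponential moment by $e^x\le1+x+x^2$ is familiar from proofs of
Chernoff bounds.

\section{Algorithm}

Let $d$ be an ultrametric on $[n]=\{1,2,\ldots,n\}$. Write
$c(x)=\frac1n\sum_{v=1}^n d(x,v)$ for the cost of $x$, fix a $1$-median $\OPT$,
and call $y$ {\em bad} if $c(y)>(1+\epsilon)\,c(\OPT)$. A distance query, an
arithmetic operation and a uniform random choice each take unit time. We may
suppose that $\epsilon\le1/2$, since the constant-time algorithm for
$\epsilon=1/2$ serves all larger $\epsilon$.

Given a sample $v_1,\ldots,v_k\in[n]$, possibly with repetitions, define the
{\em score} and the {\em rank} of any $y\in[n]$ by
$$
S(y)=\sum_{j=1}^k d(y,v_j),\qquad
R(y)=\bigl|\{j\in[k] : S(v_j)<S(y)\}\bigr|.
$$
The next lemma is our only use of the ultrametric inequality.

\begin{lemma}\label{rank}
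For every sample and all $y$, $z\in[n]$,
$$
S(y)\le S(z)+R(y)\,d(z,y).
$$
\end{lemma}
\begin{proof}
Among the points of $[n]$ with score at least $S(y)$, let $a$ be one closest to
$z$. If $S(v_j)\ge S(y)$, then $d(z,a)\le d(z,v_j)$, so the ultrametric
inequality gives $d(a,v_j)\le d(z,v_j)$. For the other $R(y)$ indices $j$, we
have $d(a,v_j)\le d(z,v_j)+d(z,y)$ because $d(z,a)\le d(z,y)$. Summing over $j$
gives $S(y)\le S(a)\le S(z)+R(y)\,d(z,y)$.
\end{proof}

Thus a point that is clearly beaten by a single point $z$, even one outside the
sample, is beaten by many points inside the sample. The algorithm in
Fig.~\ref{alg} therefore scores only a few random sample points. Say that $y$
{\em survives} if no candidate $\bu_i$ has a smaller score than $y$.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE $m\leftarrow\lceil6/\epsilon\rceil$;\quad
$h\leftarrow m\lceil4\ln m\rceil$;\quad $k\leftarrow mh$;
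\STATE Draw a sample $\bv_1,\ldots,\bv_k$ of independent uniform points of
$[n]$;
\STATE Draw candidates $\bu_1,\ldots,\bu_h$ uniformly, with replacement, from
the list $(\bv_1,\ldots,\bv_k)$;
\RETURN a candidate of least score $S(\bu_i)=\sum_{j=1}^k d(\bu_i,\bv_j)$;
\end{algorithmic}
\caption{Algorithm {\sf subsample median}}
\label{alg}
\end{figure}

\begin{lemma}\label{survive}
For every $t\in[k]$ and every bad point $y$,
$$
\Pr\left[\,y\text{ survives}\mid\bv_t=y\,\right]\le 2/m^4.
$$
\end{lemma}
\begin{proof}
Condition on $\bv_t=y$ throughout. As $y\ne\OPT$, we may put
$$
X_j=\frac{d(\OPT,\bv_j)-d(y,\bv_j)}{d(\OPT,y)},\qquad j\in[k].
$$
These variables are independent, and $|X_j|\le1$ by the triangle inequality.
Lemma~\ref{rank} with $z=\OPT$ reads $-R(y)\le\sum_{j=1}^k X_j$. So given the
whole sample, $y$ survives with probability
\begin{equation}\label{product}
\left(1-\frac{R(y)}{k}\right)^h\le e^{-R(y)/m}\le\prod_{j=1}^k e^{X_j/m}.
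\end{equation}

It remains to average over the sample. Averaging
$d(\OPT,y)\le d(y,v)+d(\OPT,v)$ over $v\in[n]$ gives
$d(\OPT,y)\le c(y)+c(\OPT)$. Because $y$ is bad, every $j\ne t$ has
$$
-\E[X_j]=\frac{c(y)-c(\OPT)}{d(\OPT,y)}
\ge\frac{c(y)-c(\OPT)}{c(y)+c(\OPT)}
>\frac{\epsilon}{2+\epsilon}\ge\frac2m.
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
$\E[e^{X_j/m}]\le1-1/m^2\le e^{-1/m^2}$ for $j\ne t$. Also $X_t=1$. By
independence, the product in~(\ref{product}) has expectation at most
$e^{1/m-(k-1)/m^2}\le2e^{-k/m^2}\le2/m^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Algorithm {\sf subsample median} takes
$O(hk)=O((\log^2(1/\epsilon))/\epsilon^3)$ time. Its output is one of
$\bv_1,\ldots,\bv_k$, and it survives. By Lemma~\ref{survive}, each $\bv_t$ is
a bad survivor with probability at most $2/m^4$. As $m\ge12$, we have
$\lceil4\ln m\rceil\le m$ and so $k\le m^3$. Hence the output is bad with
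probability at most $2k/m^4\le2/m<\epsilon$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CMP24}
I.~Caragiannis, E.~Micha, and J.~Peters.
\newblock Can a few decide for many? The metric distortion of sortition.
\newblock In {\em Proceedings of the 41st International Conference on Machine
Learning}, PMLR 235, 2024. arXiv:2406.02400.

\bibitem{CKP26}
A.~Carmel, R.~Krauthgamer, and N.~Petruschka.
\newblock Optimal stable coresets for geometric median via uniform sampling.
\newblock arXiv:2606.30348, 2026.

\bibitem{Cha12}
C.-L. Chang.
\newblock Some results on approximate $1$-median selection in metric spaces.
\newblock {\em Theoretical Computer Science}, 426:1--12, 2012.

\bibitem{Cha20}
C.-L. Chang.
\newblock On ultrametric $1$-median selection.
\newblock {\em Theoretical Computer Science}, 828--829:65--69, 2020.
\newblock Statement numbers refer to arXiv:1909.02400.

\bibitem{Ind99}
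P.~Indyk.
\newblock Sublinear time algorithms for metric space problems.
\newblock In {\em Proceedings of the 31st Annual ACM Symposium on Theory of
Computing}, pages 428--434, 1999.

\bibitem{Ind00}
P.~Indyk.
\newblock {\em High-dimensional computational geometry}.
\newblock PhD thesis, Stanford University, 2000.

\end{thebibliography}

\end{document}
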